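\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\cC}{{\cal C}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cL}{{\cal L}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1 :} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Lower bounds for the aggregation of density estimators\\ with regular learning curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best of $M$ fixed densities can be mimicked up to a remainder $\log M/n$. We show that this rate is not attainable when the candidates are estimators using the same $n$ observations, even if their risks vary regularly with the sample size. For such estimators, with risk at most $r$, the optimal remainder for the Kullback--Leibler and the squared $L_2$ losses is $\sqrt{r\log M/n}$, up to a factor smaller than any power of $nr/\log M$. Sample splitting achieves this rate. The lower bound applies to every aggregate, and it holds for two Bayes estimators inside any H\"older ball, at the usual nonparametric risk. It is proved by placing a recursively concatenated code in Assouad's hypercube.
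\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations with an unknown density $f$ on $[0,1]^d$, and let $M\geq2$ methods of estimating $f$ be given. The purpose of model selection aggregation is to build a single estimator whose risk exceeds that of the best method by as little as possible.

Since \citet{nem00} and \citet{tsy03}, this problem has mostly been studied through a reduction. The candidates are trained on $n-l$ observations, are then treated as fixed functions, and are combined by means of the $l$ remaining observations. The reduced problem is well understood. For the Kullback--Leibler (KL) loss, the progressive mixture of \citet{yang00} and \citet{cat04} has remainder $\log M/(l+1)$, and \citet{lec06} proved that this order is optimal. The same rate holds for the squared $L_2$ loss \citep{jrt08,bel17}. See \citet{rt07} for linear and convex aggregation, and \citet{clmqz26} for recent results without boundedness assumptions.

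The reduction leaves the original question open, because it weakens the candidates. A method with risk $r$ at sample size $n$ typically loses about $rl/n$ when $l$ observations are withheld. Compared with the best method trained on the whole sample, the aggregate therefore loses
\begin{equation}\label{balance}
\frac{rl}{n}+\frac{\log M}{l},\qquad\mbox{which is at best of order }\sqrt{\frac{r\log M}{n}}.
\end{equation}
In nonparametric problems this exceeds the lower bound $\log M/n$ of \citet{lec06} by a power of $n$.

There are reasons to suspect that the gap is a defect of splitting. In Gaussian regression, projection estimators \citep{lb06} and affine estimators with bounded operator norm \citep{ds12,bel18,peng26} can be aggregated on their own training data at the rates known for fixed functions. The negative results of which we are aware concern particular criteria. \citet{bz21} study selection among Lipschitz estimators by unbiased risk estimation, and \citet{nuw25} bound from below the error of cross-validation as an estimate of the risk. Such results do not exclude a better aggregate. For candidates whose risks behave as assumed in (\ref{balance}), we know of no lower bound of larger order than $\log M/n$ that applies to all aggregates.

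We prove that (\ref{balance}) gives the right rate, up to a subpolynomial factor. For example, in a ball of twice differentiable densities on $[0,1]$, there are two estimators with risk of order $n^{-4/5}$ and regular learning curves for which the best remainder is $n^{-9/10+o(1)}$. No way of reusing the data brings it down to $n^{-1}$.

The difficulty is to satisfy two opposite requirements. The information that identifies the best candidate must arrive abruptly, near sample size $n$, since otherwise splitting would be cheap. The risks of the candidates, however, must not change abruptly. We obtain both properties from a code built in several stages. Its ingredients are coset coding \citep{wyn75}, concatenation \citep{for66}, and two classical properties of random linear maps \citep{sw73,ill89}.

Section \ref{secmain} defines the rate of aggregation for regular procedures and states the results. Section \ref{seclower} constructs the code and proves the lower bounds. Section \ref{secupper} gives the upper bounds, including one that does not require the knowledge of $r$.

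\section{Main definitions and main results}\label{secmain}

Fix $A>1$ and denote by $\cF(A)$ the set of densities on $[0,1]^d$ bounded by $A$. The loss $\cL(f,g)$ is one of
$$K(f|g)=\int f\log\frac fg,\qquad \|f-g\|_2^2,\qquad H^2(f,g)=\|\sqrt f-\sqrt g\|_2^2 .$$
A \emph{procedure} is a sequence $(\hat f_k)_{1\leq k\leq n}$ in which $\hat f_k$ is a measurable function of $X_1,\ldots,X_k$ with values in $\cF(A)$. For the Hellinger loss we follow \citet{lec06} and allow as values all non-negative functions bounded by $A$. The \emph{learning curve} of the procedure at $f$ is $R_k(f)=\E_f[\cL(f,\hat f_k)]$.

\begin{defn}\label{defregular}
A procedure is {\bf regular at $f$} if its learning curve is finite and
$$R_{k+1}(f)\leq R_k(f)\leq\Big(1+\frac1k\Big)R_{k+1}(f),\qquad 1\leq k<n .$$
\end{defn}

In words, the risk never increases and never falls faster than the parametric rate. All curves $ck^{-\gamma}$ with $0\leq\gamma\leq1$ satisfy this condition, and so do their sums. Fixed functions correspond to constant curves.

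Given $M$ procedures with learning curves $R_{j,k}$, $j=1,\ldots,M$, let $\cF_r$ be the set of $f\in\cF(A)$ at which all of them are regular and $\max_jR_{j,n}(f)\leq r$.

\begin{defn}\label{defrate}
The {\bf rate of aggregation of $M$ regular procedures at risk level $r$} is
$$\psi_n(M,r)=\sup\ \inf_{\tilde f_n}\ \sup_{f\in\cF_r}\Big[\E_f[\cL(f,\tilde f_n)]-\min_{j=1,\ldots,M}R_{j,n}(f)\Big].$$
The first supremum is over all families of $M$ procedures. The infimum is over all estimators based on $X_1,\ldots,X_n$ (density valued for $K$, non-negative for $H^2$).
\end{defn}

The aggregate knows the procedures and may retrain them on any data. It need not be a combination of their outputs.

Throughout the paper we write
$$T=\frac{nr}{\log M},\qquad \omega(T)=\exp\Big(C_d\sqrt{\log T\,\log\log T}\Big),$$
where $C_d$ is a sufficiently large constant depending only on $d$. Note that $\omega(T)=T^{o(1)}$ as $T\to\infty$. Theorems \ref{theolower} and \ref{theosplit} together give our main result.

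\begin{theo}\label{theomain}
There are $r_0=r_0(A,d)\in(0,1]$ and $T_0=T_0(d)\geq4$ with the following property. For the KL and the squared $L_2$ losses, and for all $n$, $M\geq2$ and $r\leq r_0$ such that $T\geq T_0$,
$$\frac1{\omega(T)}\sqrt{\frac{r\log M}{n}}\ \leq\ \psi_n(M,r)\ \leq\ C\sqrt{\frac{r\log M}{n}} .$$
Here $C=3$ for the KL loss, and $C$ depends only on $A$ for the squared $L_2$ loss. The lower bound also holds for $H^2$.
\end{theo}

Thus the rate for fixed functions has to be multiplied by $T^{1/2+o(1)}$. The two corollaries below hold for each of the three losses. The first shows that smoothness of $f$ does not help. We denote by $\|\cdot\|_{C^\beta}$ the H\"older norm of order $\beta$.

\begin{cor}\label{corholder}
Let $\beta,L>0$. For every large $n$ there are two procedures and a finite set $\cC$ of densities satisfying $\|f-1\|_{C^\beta}\leq L$, such that both procedures are regular with risk at most $n^{-2\beta/(2\beta+d)}$ at every $f\in\cC$, and
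$$\inf_{\tilde f_n}\max_{f\in\cC}\Big[\E_f[\cL(f,\tilde f_n)]-\min_{j=1,2}R_{j,n}(f)\Big]\geq n^{-\frac{4\beta+d}{4\beta+2d}-o(1)} .$$
\end{cor}

Many oracle inequalities have a leading constant $1+\epsilon$ and a remainder of order $\log M/(\epsilon n)$. For fixed functions and the KL or squared $L_2$ loss, aggregation removes the factor $1/\epsilon$. For regular procedures, the power of $1/\epsilon$ cannot be lowered.

\begin{cor}\label{coreps}
There is $\epsilon_0=\epsilon_0(d)>0$ with the following property. If $0<\epsilon\leq\epsilon_0$ and $\log M\leq r_0\epsilon^2n$, then there are a finite set $\cC\subset\cF(A)$ and $M$ procedures, all regular at every $f\in\cC$, for which
$$\inf_{\tilde f_n}\max_{f\in\cC}\Big[\E_f[\cL(f,\tilde f_n)]-(1+\epsilon)\min_{j}R_{j,n}(f)\Big]\geq\frac1{4\,\omega(\epsilon^{-2})^2}\,\frac{\log M}{\epsilon n}.$$
\end{cor}

As in the lower bound of \citet{lec06}, the candidates that we construct depend on $n$. They are all regular at every density used in the lower bound, but we do not claim that they are regular on the whole of $\cF(A)$. We also do not know whether the factor $\omega(T)$ can be removed.

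\section{Lower bounds}\label{seclower}

We first work in an auxiliary model, where a vector of signs is observed through independent noisy channels. The densities are introduced afterwards.

Consider the infinitely divisible laws of real random variables $Z$ such that $\E\cosh^2Z\leq2$ and $\Var Z\geq1/32$. They form a weakly compact set: the first condition gives tightness and uniform integrability of $Z^2$, and it passes to weak limits, as does infinite divisibility. On this set $\Var(\tanh^2Z)$ is continuous. It never vanishes, because a bounded infinitely divisible variable is constant. Let $c_0>0$ be its minimum. We call a symmetric probability measure $\mu$ on $(-1,1)$ \emph{admissible} if
\begin{equation}\label{admissible}
\int\frac{d\mu(y)}{1-y^2}\leq2\qquad\mbox{and}\qquad\Var_\mu(y^2)\geq c_0 .
\end{equation}

A \emph{labelled code} of length $N$ is a pair $(\Gamma,s)$, where $\Gamma$ is a subgroup of $\{-1,1\}^N$ for the coordinatewise product and $s$ is a homomorphism from $\Gamma$ onto $\{-1,1\}$. Let $\theta$ be uniform on $\Gamma$. Given $\theta$, we observe $y=(y_1,\ldots,y_N)$, where the $y_i$ are independent and $y_i$ has density $1+\theta_iy_i$ with respect to $\mu$. We write $s$ for the label $s(\theta)$, and $p_\pm$ for the density of $y$ with respect to $\mu^{\otimes N}$ given $s=\pm1$. Since $s$ takes two values, we can write
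\begin{equation}\label{affine}
\E[\theta_i|y,s]=\eta_i(y)+\gamma_i(y)\,s .
\end{equation}
Set $G=\sum_i\gamma_i^2$ and $V=\Var(s|y)=4p_+p_-/(p_++p_-)^2$, and define
$$B=\E[GV],\qquad B^*=\E[G\sqrt V]=\int G\sqrt{p_+p_-}\,d\mu^{\otimes N}.$$
We have $B\leq B^*$. The quantity $B$ is the gain obtained by being told the label:
\begin{equation}\label{gain}
B=\E\|\theta-\E[\theta|y]\|^2-\E\|\theta-\E[\theta|y,s]\|^2 .
\end{equation}
Here and below, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

The first lemma is an analogue of the bound $\sqrt N$ on the total influence of a monotone Boolean function \citep[see][Chapter 2]{odo14}.

\begin{lem}\label{leminfluence}
For every labelled code of length $N$ and every admissible $\mu$, we have $B^*\leq C_0\sqrt N$, where $C_0=32/\sqrt{c_0}$.
\end{lem}

\begin{pf}
Fix $i$. Let $y_{-i}$ be $y$ without its $i$th coordinate, $p_\pm^{i}$ its density given $s=\pm1$, and $e_\pm=\E[\theta_i|y_{-i},s=\pm1]$. Then $p_\pm=p_\pm^i\,(1+e_\pm y_i)$, and Bayes' formula gives
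$$2\gamma_i=\frac{e_++y_i}{1+e_+y_i}-\frac{e_-+y_i}{1+e_-y_i}=\frac{(e_+-e_-)(1-y_i^2)}{(1+e_+y_i)(1+e_-y_i)} .$$
From $1+e_\pm y_i\geq1-|y_i|$ we get
$$\gamma_i^2\sqrt{p_+p_-}\leq\frac{2(e_+-e_-)^2}{1-y_i^2}\sqrt{p_+^ip_-^i}.$$
Hence, by (\ref{admissible}),
\begin{equation}\label{BU}
B^*\leq4\sum_iU_i,\qquad\mbox{where }U_i=\int(e_+-e_-)^2\sqrt{p_+^ip_-^i}\,d\mu^{\otimes(N-1)} .
\end{equation}

For fixed $e_\pm$, the function $x\mapsto(\sqrt{1+e_+x}+\sqrt{1+e_-x})^{-2}$ is convex on $(-1,1)$, being a negative power of a positive concave function. Its even part $\zeta$ is therefore non-decreasing in $|x|$, and $\zeta(0)=1/4$. The even part of $\sqrt{(1+e_+x)(1+e_-x)}$ equals $1-\frac12(e_+-e_-)^2x^2\zeta(x)$. Put $\sigma^2=\Var_\mu(x^2)$. The functions $x^2$ and $x^2(\zeta(x)-1/4)$ are both non-decreasing in $|x|$, so their covariance is non-negative. Since $\mu$ is symmetric, it follows that
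$$-\Cov_\mu\Big(\sqrt{(1+e_+x)(1+e_-x)},\,x^2\Big)\geq\frac{\sigma^2}8(e_+-e_-)^2 .$$
We multiply by $\sqrt{p_+^ip_-^i}$, integrate over $y_{-i}$ and sum over $i$. With $Y=\sum_i(y_i^2-\int x^2d\mu)$, this gives
$$\frac{\sigma^2}8\sum_iU_i\leq-\int Y\sqrt{p_+p_-}\,d\mu^{\otimes N}\leq\int|Y|\,\frac{p_++p_-}2\,d\mu^{\otimes N}\leq\sigma\sqrt N .$$
The last step uses that, whatever $\theta$ is, the $y_i^2$ are independent and have the same law as under $\mu$. We conclude by (\ref{BU}) and $\sigma^2\geq c_0$.
\end{pf}

Let $(\Gamma,s)$ be a labelled code of length $N$, and let $(\Lambda,\chi)$ be one of length $q$, called the outer code. Their \emph{concatenation} is the labelled code of length $qN$ defined by
$$\Gamma'=\big\{(\theta^1,\ldots,\theta^q)\in\Gamma^q:\ (s(\theta^1),\ldots,s(\theta^q))\in\Lambda\big\},\qquad s'=\chi\big(s(\theta^1),\ldots,s(\theta^q)\big).$$
Start from $\Gamma_0=\{-1,1\}$, labelled by the identity, and concatenate $h$ times with outer codes of length $q$, which may differ from one stage to the next. This produces labelled codes $\Gamma_1,\ldots,\Gamma_h$. We call $\Gamma_h$ a \emph{tree code} of arity $q$ and depth $h$. Its length is $q^h$.

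The slope of a learning curve will be controlled by the posterior covariance matrix of $\theta$. For a tree code of small arity, the norm of this matrix is not much larger than for independent coordinates.

\begin{lem}\label{lemcov}
Consider a tree code of arity $q$, depth $h$ and length $N=q^h$, and an admissible $\mu$. Let $\theta$ be drawn from any prior on the code whose mass function depends only on the label. Then $\Sigma=\Cov(\theta|y)$ satisfies
$$\E\|\Sigma\|^2\leq(1+C_0^2hq)N .$$
\end{lem}

\begin{pf}
For $1\leq t\leq h$, the coordinates are divided into $q^{h-t}$ blocks of length $q^t$, each made of $q$ sub-blocks. Fix two distinct sub-blocks $\alpha,\alpha'$ of the same block. They carry words of $\Gamma_{t-1}$, with labels $s_\alpha,s_{\alpha'}$ and observations $y^\alpha,y^{\alpha'}$.

All later constraints, as well as the final label, involve these two words only through $s_\alpha$ and $s_{\alpha'}$. Given the two labels and everything outside the two sub-blocks, the words are thus independent, and each is uniform among the words of $\Gamma_{t-1}$ with the prescribed label. By (\ref{affine}),
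$$\sum_{i\in\alpha,\ i'\in\alpha'}\Sigma_{ii'}^2=G(y^\alpha)\,G(y^{\alpha'})\,\Cov(s_\alpha,s_{\alpha'}|y)^2,$$
where $G$, and $p_\pm$ below, refer to $\Gamma_{t-1}$.

Condition on the observations outside the two sub-blocks, and let $\pi$ be the conditional law of $(s_\alpha,s_{\alpha'})$. The conditional density of $(y^\alpha,y^{\alpha'})$ is $P=\sum_{e,e'}\pi_{ee'}\,p_e(y^\alpha)p_{e'}(y^{\alpha'})$, and
$$\Cov(s_\alpha,s_{\alpha'}|y)=4(\pi_{++}\pi_{--}-\pi_{+-}\pi_{-+})\,\frac{(p_+p_-)(y^\alpha)\,(p_+p_-)(y^{\alpha'})}{P^2}.$$
Both this covariance and the factor in front of the fraction lie in $[-1,1]$. Therefore
$$P\,\Cov(s_\alpha,s_{\alpha'}|y)^2\leq P\,|\Cov(s_\alpha,s_{\alpha'}|y)|^{1/2}\leq\sqrt{(p_+p_-)(y^\alpha)}\sqrt{(p_+p_-)(y^{\alpha'})} .$$
We integrate and apply Lemma \ref{leminfluence} to $\Gamma_{t-1}$. This shows that the pair $(\alpha,\alpha')$ contributes at most $C_0^2q^{t-1}$ to $\E\|\Sigma\|^2$. For each $t$ there are at most $q^{h-t+2}$ such ordered pairs, so they contribute at most $C_0^2qN$. Every off-diagonal entry is counted for exactly one $t$, and the diagonal contributes at most $N$.
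\end{pf}

The next lemma is the main step. It shows that a suitable outer code multiplies the value of the label by nearly $\sqrt q$, although the label remains a single bit.

\begin{lem}\label{lemamplify}
There are absolute constants $c_1,C_1>0$ with the following property. Let $\mu$ be admissible, $q\geq2$ and $1\leq z\leq\sqrt q$. For every labelled code, there is an outer code of length $q$ for which the gain $B'$ of the concatenation satisfies
$$B'\geq\frac{\sqrt q}{6z}\Big(B-C_1e^{-c_1z^2}B^*\Big).$$
\end{lem}

\begin{pf}
We may assume that the right-hand side is positive. Let $\theta=(\theta^1,\ldots,\theta^q)$ be uniform on $\Gamma^q$, with observations $y=(y^1,\ldots,y^q)$. Write $s_\alpha=s(\theta^\alpha)=(-1)^{x_\alpha}$, where $x\in\mathbb F_2^q$. Let $v_1,v_2,\ldots$ be independent uniform vectors of $\mathbb F_2^q$, independent of $(\theta,y)$. For $\tau\geq0$ put
$$O_\tau=\big(v_1,\ldots,v_\tau,\langle v_1,x\rangle,\ldots,\langle v_\tau,x\rangle\big),\qquad{\cal E}(\tau)=\E\|\theta-\E[\theta|y,O_\tau]\|^2 .$$

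Fix $v_1,\ldots,v_{\tau+1}$. The equations $\langle v_1,x\rangle=\cdots=\langle v_\tau,x\rangle=0$ define an outer code, which we label by $(-1)^{\langle v_{\tau+1},x\rangle}$ unless this function is constant on it. Given $O_\tau$, the vector $\theta$ is uniform on a coset of the concatenation. Multiplying $\theta$ and $y$ by a representative of this coset brings us back to the concatenation itself, because $\mu$ is symmetric. By (\ref{gain}), ${\cal E}(\tau)-{\cal E}(\tau+1)$ is thus the average of the gains $B'$ of these concatenations, a constant label counting for zero. Set $u=z\sqrt q$. It suffices to find $\tau_-<\tau_+$ such that
\begin{equation}\label{drop}
\tau_+-\tau_-\leq6u\qquad\mbox{and}\qquad{\cal E}(\tau_-)-{\cal E}(\tau_+)\geq q\big(B-C_1e^{-c_1z^2}B^*\big).
\end{equation}

Conditioning on $x$ and using (\ref{affine}), we have
\begin{equation}\label{totalvar}
{\cal E}(\tau)=\E\|\theta-\E[\theta|y,x]\|^2+\sum_{\alpha=1}^q\E\big[G(y^\alpha)\Var(s_\alpha|y,O_\tau)\big].
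\end{equation}
Fix $\alpha$, and let $y^{-\alpha}$ and $x_{-\alpha}$ denote the other components of $y$ and $x$. Let $Q^\tau_\pm$ be the law of $(y^{-\alpha},O_\tau)$ given $s_\alpha=\pm1$. This pair is independent of $y^\alpha$ given $s_\alpha$. With $p=\P(s_\alpha=1|y^\alpha)$, so that $V(y^\alpha)=4p(1-p)$, we get
$$\E\big[\Var(s_\alpha|y,O_\tau)\,\big|\,y^\alpha\big]=V(y^\alpha)\int\frac{dQ^\tau_+\,dQ^\tau_-}{p\,dQ^\tau_++(1-p)\,dQ^\tau_-}.$$
The denominator is at most $\max(dQ^\tau_+,dQ^\tau_-)$ and at least $(V(y^\alpha)\,dQ_+^\tau dQ_-^\tau)^{1/2}$. Writing ${\rm TV}$ for the total variation distance, we obtain
\begin{equation}\label{sandwich}
B\big(1-{\rm TV}(Q_+^\tau,Q_-^\tau)\big)\leq\E\big[G(y^\alpha)\Var(s_\alpha|y,O_\tau)\big]\leq B^*\int\sqrt{dQ_+^\tau dQ_-^\tau}.
\end{equation}

Let $I=-\log_2\P(x_{-\alpha}|y^{-\alpha})$, the posterior mass being evaluated at the true vector. This is a sum of $q-1$ i.i.d. non-negative variables $\iota$ with $\E2^{\iota}\leq2$, and its mean $\bar I$ does not depend on $\alpha$. Since $z^2\leq u\leq q$, Bernstein's inequality gives
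$$\delta:=\P(|I-\bar I|>u)\leq2e^{-cz^2}$$
for an absolute constant $c>0$. We take $\tau_-=\max(0,\lfloor\bar I-2u\rfloor)$ and $\tau_+=\lceil\bar I+2u\rceil$, so that $\tau_+-\tau_-\leq4u+2\leq6u$.

For $\tau=\tau_-$ we use the argument of the leftover hash lemma. If $\tau=0$ then $Q_+^\tau=Q_-^\tau$. Otherwise, let $\varrho$ be the restriction of the posterior law of $x_{-\alpha}$ given $y^{-\alpha}$ to its atoms of mass at most $2^{-\tau-u}$. The discarded mass has expectation at most $\delta$. Under a uniform random linear map from $\mathbb F_2^{q-1}$ to $\mathbb F_2^\tau$, two distinct vectors have the same image with probability $2^{-\tau}$. By the Cauchy--Schwarz inequality, the expected $\ell_1$ distance between the image of $\varrho$ and the uniform measure of the same mass is then at most
$$\Big(2^\tau\sum_{x'}\varrho(x')^2\Big)^{1/2}\leq2^{-u/2}.$$
The value of $x_\alpha$ only translates this image. Hence both $Q_\pm^\tau$ are within $\delta+2^{-u/2}$ of the law under which the $\tau$ scalar products are replaced by independent uniform bits, and
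$${\rm TV}(Q_+^{\tau_-},Q_-^{\tau_-})\leq2(\delta+2^{-u/2}).$$

For $\tau=\tau_+$ we use the argument of Slepian and Wolf. List all $x'\in\mathbb F_2^q$ with $\P(x'_{-\alpha}|y^{-\alpha})\geq2^{u-\tau}$. The list has at most $2^{\tau-u+1}$ elements. Whatever $x_\alpha$ is, the list misses $x$ with probability at most $\delta$, and it contains another vector with the same $\tau$ scalar products with probability at most $2^{1-u}$. So there is a test between $Q_+^\tau$ and $Q_-^\tau$ with both errors at most $\delta+2^{1-u}$. The Cauchy--Schwarz inequality on its two decision regions gives
$$\int\sqrt{dQ_+^{\tau_+}dQ_-^{\tau_+}}\leq2\sqrt{\delta+2^{1-u}}.$$
We insert the last two bounds in (\ref{sandwich}) and (\ref{totalvar}). Since $B\leq B^*$ and $u\geq z^2$, we obtain (\ref{drop}).
\end{pf}

We now fix the arity as a function of the depth.

\begin{lem}\label{lemcode}
There is an absolute constant $h_0\geq2$ such that the following holds for $h\geq h_0$, $q=h^h$ and $N=q^h$.
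\begin{enumerate}[(i)]
\item Under the assumptions of Lemma \ref{lemcov}, $\E\|\Sigma\|^2\leq q^2N$.
\item For every admissible $\mu$, some tree code of arity $q$ and depth $h$ satisfies $\E[GV^2]\geq q^{-7}\sqrt N$.
\end{enumerate}
\end{lem}

\begin{pf}
Assertion (i) follows from Lemma \ref{lemcov}. For (ii), let $B_t$ be the gain of $\Gamma_t$. By Jensen's inequality and (\ref{admissible}), $B_0=\int(1-y^2)d\mu\geq1/2$. For large $h$ we have $C_0C_1e^{-c_1h^2}\leq\frac14(12h)^{-h}$. We apply Lemma \ref{lemamplify} repeatedly with $z=h$, and bound $B^*$ by Lemma \ref{leminfluence}. By induction,
$$B_t\geq\tfrac12(12h)^{-t}q^{t/2},\qquad0\leq t\leq h .$$
For large $h$, the code $\Gamma_h$ thus has $B\geq q^{-2}\sqrt N$. H\"older's inequality gives $B\leq(B^*)^{2/3}(\E[GV^2])^{1/3}$. Hence $\E[GV^2]\geq q^{-6}\sqrt N/C_0^2$, which is at least $q^{-7}\sqrt N$ for large $h$.
\end{pf}

The channels will be independent only when the sample size is Poisson. To return to a fixed sample size we use a known comparison \citep[see][]{dsw21}, whose short proof we include.

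\begin{lem}\label{lempoisson}
Let $k\geq1$ and $0<p<1$, and let $W$ be the density of the binomial law with parameters $(k,p)$ with respect to the Poisson law of mean $kp$. Then $W\leq1/(1-p)$, and $\E[(1-W)_+^2]\leq p$ under the Poisson law.
\end{lem}

\begin{pf}
We have $W(0)=(1-p)^ke^{kp}$ and $W(x+1)/W(x)=(1-x/k)/(1-p)$ for $x\leq k$. Comparing a decreasing sum with an integral, we get
$$\log\frac{\max W}{W(0)}=\sum_{0\leq x<kp}\log\frac{1-x/k}{1-p}\leq\log\frac1{1-p}+k\int_0^p\log\frac{1-t}{1-p}\,dt=\log\frac1{(1-p)W(0)}.$$
This is the first claim. It implies $(W-1)_+\leq pW$, so $\E[(1-W)_+^2]\leq\E(1-W)_+=\E(W-1)_+\leq p$.
\end{pf}

We can now state the lower bound in its precise form.

\begin{theo}\label{theolower}
Let $\cL$ be any of the three losses, and assume that $r\leq r_0$ and $T\geq T_0$. There are a finite set $\cC\subset\cF(A)$ of infinitely differentiable densities and $M$ procedures with the following properties.
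\begin{enumerate}[(i)]
\item Every $f\in\cC$ satisfies $1/2\leq f\leq3/2$, and $\|f-1\|_{C^\beta}\leq C(\beta,d)\sqrt r\,(nr)^{\beta/d}$ for all $\beta>0$.
\item For all $f\in\cC$, all $j$ and all $k<n$, we have $R_{j,k}(f)\leq r$ and
$$R_{j,k+1}(f)\leq R_{j,k}(f)\leq\Big(1+\frac1n\Big)R_{j,k+1}(f).$$
\item Every estimator $\tilde f_n$ satisfies
$$\max_{f\in\cC}\Big[\E_f[\cL(f,\tilde f_n)]-\min_jR_{j,n}(f)\Big]\geq\frac1{\omega(T)}\sqrt{\frac{r\log M}n}.$$
\end{enumerate}
\end{theo}

\begin{pf}
Set
$$D=\lfloor(nr)^{1/d}\rfloor^d,\qquad b=\lfloor\log_2M\rfloor,\qquad w=\frac1{16n}.$$
Let $h$ be the largest integer such that $h^{h(h+18)}\leq D/b$. We have $2^{-d}nr\leq D\leq nr$, so $h\geq h_0$ if $T_0$ is large enough. With $q=h^h$ and $N=q^h$, this choice gives
\begin{equation}\label{room}
D\geq q^{18}\,bN .
\end{equation}

\medskip\noindent\emph{Step 1: the hypercube and the losses.}
Fix a non-zero smooth function $g$ with $|g|\leq1$, compactly supported in $(0,1)^d$ and odd under the reflection through the center of the cube. Divide $[0,1]^d$ into $D$ equal cubes, and let $g_i$ be the copy of $g$ on the $i$th cube, obtained by translating and rescaling the variable. Define $a>0$ by $a^2\|g\|_2^2=wD$. Since $wD\leq r/16$, we can choose $r_0$ so that $a\leq\min(1/2,A-1)$. For $m\in[-1,1]^D$ put
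$$f_m=1+a\sum_{i=1}^Dm_ig_i .$$
These densities belong to $\cF(A)$ and give mass $1/D$ to each cube. They satisfy (i), because $\|f_m-1\|_{C^\beta}\leq C(\beta,d)\,aD^{\beta/d}$. Let $\nu$ be the image of the Lebesgue measure on $[0,1]^d$ under $ag$. It is a symmetric law on $[-1/2,1/2]$ with $\int\xi^2d\nu(\xi)=wD$.

For the KL and $L_2$ losses let $F_m=f_m$. For the Hellinger loss define $F_m$ on the $i$th cube by
$$\sqrt{F_m}=\frac{1+m_i}2\sqrt{1+ag_i}+\frac{1-m_i}2\sqrt{1-ag_i}.$$
In each case, if $\theta\in\{-1,1\}^D$ is random with mean $m$, then $F_m$ minimizes $F\mapsto\E[\cL(f_\theta,F)]$ among the values allowed in Definition \ref{defrate}. Moreover,
\begin{equation}\label{bregman}
\cL(f_\theta,F_m)=w\sum_{i=1}^D\ell(\theta_i,m_i),\qquad\ell(t,x)=\varphi(t)-\varphi(x)-\varphi'(x)(t-x),
\end{equation}
where $\varphi(x)$ is given, for $K$, $\|\cdot\|_2^2$ and $H^2$ respectively, by
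$$\frac1{wD}\int(1+x\xi)\log(1+x\xi)\,d\nu,\qquad x^2,\qquad\frac{x^2}{4wD}\int\big(\sqrt{1+\xi}-\sqrt{1-\xi}\big)^2d\nu .$$
All three functions are even and satisfy $1/2\leq\varphi''\leq2$ and $|\varphi'''|\leq2$ on $[-1,1]$. Consequently, for $t,x\in[-1,1]$,
\begin{equation}\label{ell}
\tfrac14(t-x)^2\leq\ell(t,x)\leq(t-x)^2,\qquad\partial_x\ell(t,x)=-\varphi''(x)(t-x),\qquad|\partial_x^2\ell(t,x)|\leq6 .
\end{equation}

\medskip\noindent\emph{Step 2: the channels.}
Given a sample from $f_\theta$, let $Z_i$ be the sum of $\artanh(ag_i(X))$ over the observations $X$, and let $y_i=\tanh Z_i$. As a function of $\theta$, the likelihood is proportional to $\prod_i(1+\theta_iy_i)$. All posterior quantities are therefore the same functions of $y$ as in the auxiliary model. By reflecting cubes we also see that, for any vector of signs $\varepsilon$, the law of $y$ under $f_{\varepsilon\theta}$ is that of $\varepsilon y$ under $f_\theta$.

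Suppose that the sample size is Poisson with mean $k\in[n/2,n]$. The $y_i$ are then independent, and $y_i$ has density $1+\theta_iy_i$ with respect to a symmetric law $\mu_k$, the average of its two possible laws. If $\theta_i=1$, then $Z_i$ is the sum of $\artanh\xi$ over a Poisson process of intensity $(k/D)(1+\xi)\,d\nu(\xi)$. It is infinitely divisible, and
$$\E e^{-2Z_i}=1,\qquad\E e^{2Z_i}=\exp\Big(\frac kD\int\frac{4\xi^2}{1-\xi^2}\,d\nu\Big)\leq e^{1/3},\qquad\Var Z_i\geq kw\geq\frac1{32}.$$
In particular $\E[(1-y_i^2)^{-1}]=\E\cosh^2Z_i\leq2$. Since $y_i^2$ has the same law as under $\mu_k$, the definition of $c_0$ shows that $\mu_k$ is admissible.

Now consider any $N$ of the cubes. The number of observations falling in their union has a law that does not depend on $\theta$. Given this number, these observations have the same law whether the sample size is $k$ or Poisson with mean $k$. For $\theta$ and the observations in these cubes, the first sampling scheme thus has density $W$ with respect to the second, where $W$ is as in Lemma \ref{lempoisson} with
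\begin{equation}\label{smallp}
p=N/D\leq q^{-18}.
\end{equation}

\medskip\noindent\emph{Step 3: the densities and the procedures.}
Let $(\Gamma,s)$ be the code given by Lemma \ref{lemcode}(ii) for $\mu_n$. Put $D'=D-bN\geq D/2$ and
$$\Theta=\Gamma^b\times\{-1,1\}^{D'},\qquad\cC=\{f_\theta:\theta\in\Theta\}.$$
A vector of $\Theta$ consists of $b$ \emph{coded blocks} $\theta^{(1)},\ldots,\theta^{(b)}$ and of $D'$ \emph{free coordinates}. We index the procedures by $j\in\{-1,1\}^b$, with repetitions if $2^b<M$. Let $\pi_j$ be the prior on $\Theta$ proportional to
$$\prod_{t=1}^b\Big(1+\tfrac12\,j_t\,s(\theta^{(t)})\Big).$$
It gives probability $3/4$ to the label $j_t$ in the $t$th block. The blocks and the free coordinates are independent under this prior and under its posteriors.

Let $m^{j,k}$ be the posterior mean of $\theta$ under $\pi_j$ given $X_1,\ldots,X_k$. The $j$th procedure is $\hat f_{j,k}=F_{\lambda_km^{j,k}}$, where the product is coordinatewise. The weights $\lambda_k$ equal $1$ on the free coordinates. On the $i$th coordinate of each coded block they are
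$$\lambda_{k,i}=\min\Big(1,\big(N(2k/n-1)-i+1\big)_+\Big).$$
These weights vanish for $k\leq n/2$ and equal $1$ for $k=n$, so that $\hat f_{j,n}$ is the Bayes estimator for $\pi_j$. Within a block, at most one weight lies strictly between $0$ and $1$, and $\sum_i|\lambda_{k+1,i}-\lambda_{k,i}|\leq2N/n$.

\medskip\noindent\emph{Step 4: regularity.}
Fix $j$ and $k<n$. Let $m$ and $\Sigma$ be the posterior mean and covariance under $\pi_j$ after $k$ observations, and let $\Delta=m^{j,k+1}-m$. If $X_{k+1}$ falls in the cube $i'$ and $\xi=ag_{i'}(X_{k+1})$, then Bayes' formula gives $\Delta_i=\Sigma_{ii'}\,\xi/(1+m_{i'}\xi)$. Put
$$\kappa_{i'}=\frac1{wD}\int\frac{\xi^2}{1+m_{i'}\xi}\,d\nu\in[2/3,2].$$
Under $f_\theta$, and given the cube, $\xi$ has law $(1+\theta_{i'}\xi)\,d\nu$. Hence
\begin{equation}\label{increments}
\begin{split}
\E_\theta[\Delta_i|X_1,\ldots,X_k]&=w\sum_{i'}\kappa_{i'}\Sigma_{ii'}(\theta_{i'}-m_{i'}),\\
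\E_\theta[\Delta_i^2|X_1,\ldots,X_k]&\leq6w\sum_{i'}\Sigma_{ii'}^2 .
\end{split}
\end{equation}

Consider first a free coordinate $i$. By symmetry, its risk $\rho^0_k=\E_\theta[\ell(\theta_i,m_i)]$ does not depend on $\theta$. We may therefore average over the prior, which gives $\rho_k^0=\varphi(1)-\E\varphi(m_i)$. Under the prior the posterior means form a martingale, and $\E\Delta_i^2=w\,\E[\kappa_i(1-m_i^2)^2]\leq2w$. Up to time $n$ we thus have $\E m_i^2\leq2wn=1/8$, which in turn gives $\E\Delta_i^2\geq\frac23(\frac78)^2w\geq w/2$. The bounds on $\varphi''$ yield
\begin{equation}\label{free}
\rho^0_{k+1}\geq\frac7{32},\qquad\frac w8\leq\rho_k^0-\rho_{k+1}^0\leq2w .
\end{equation}

Consider next a coded block. From here until (\ref{coded}), vectors, matrices and sums are restricted to this block. Its risk is $\rho_k=\E_\theta\sum_i\ell(\theta_i,\lambda_{k,i}m_i)$. The prior is invariant under multiplication by the kernel of $s$, and $\ell(-t,-x)=\ell(t,x)$. Hence $\rho_k$ and $\rho_{k+1}$ depend on $\theta$ only through the label $e$ of the block. We may compute them by drawing $\theta$ from $\pi_j$ conditioned on $\{s=e\}$, an event of probability at least $1/4$.

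We pass from $k$ to $k+1$ by updating first the posterior mean and then the weights. Since $|\partial_x\ell|\leq4$, the second operation changes the risk by at most $8N/n=128Nw$. The first has no effect if $k\leq n/2$, so let $k>n/2$. By Step 2 and Lemmas \ref{lemcode}(i) and \ref{lempoisson}, we then have $\E_{\pi_j}\|\Sigma\|^2\leq2q^2N$. We expand the loss to first order in $\Delta$. By (\ref{ell}) and (\ref{increments}), the remainder contributes at most $4\cdot3\cdot6\,w\,\E_{\pi_j}\|\Sigma\|^2$ in absolute value.

In the first-order term, the coordinates of weight $0$ contribute nothing. The coordinate of fractional weight, if there is one, contributes at most $16Nw$ in absolute value. The coordinates of weight $1$ contribute
$$-\frac w{\pi_j(s=e)}\ \E_{\pi_j}\Big[\sum_{i:\,\lambda_{k,i}=1}\ \sum_{i'}\varphi''(m_i)\,\kappa_{i'}\,\Sigma_{ii'}S_{ii'}\Big],$$
where
$$S=\E_{\pi_j}\big[{\bf 1}_{\{s=e\}}(\theta-m)(\theta-m)^\top\,\big|\,X_1,\ldots,X_k\big].$$
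Both $S$ and $\Sigma-S$ are positive semi-definite, so $\|S\|\leq\|\Sigma\|$. By the Cauchy--Schwarz inequality, this contribution is at most $16w\,\E_{\pi_j}\|\Sigma\|^2$ in absolute value. Altogether,
\begin{equation}\label{coded}
|\rho_{k+1}-\rho_k|\leq(176q^2+144)Nw\leq320\,q^2Nw .
\end{equation}

By (\ref{room}), the sum of (\ref{coded}) over the $b$ blocks is at most $D'w/8$. With (\ref{bregman}) and (\ref{free}), we obtain for every $f\in\cC$
$$0\leq R_{j,k}(f)-R_{j,k+1}(f)\leq\frac{17}8D'w^2\leq\frac1n\cdot\frac7{32}D'w\leq\frac1nR_{j,k+1}(f).$$
Finally, $R_{j,k}(f)\leq4wD\leq r$. This proves (ii).

\medskip\noindent\emph{Step 5: the excess risk.}
Draw $\theta$ uniformly from $\Theta$, and let $J$ be the vector of the labels of its coded blocks. Let $m$ now denote the posterior mean for this uniform prior after $n$ observations, and let $m'=m^{J,n}$. The average risk of $\tilde f_n$ is at least that of $F_m$, and $\min_jR_{j,n}(f_\theta)\leq R_{J,n}(f_\theta)$. The left-hand side of (iii) is therefore at least
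\begin{equation}\label{bayesgap}
w\,\E\sum_{i=1}^D\big[\ell(\theta_i,m_i)-\ell(\theta_i,m_i')\big].
\end{equation}

On the free coordinates $m_i=m_i'$. Fix a coded block with label $s$, and put $\bar s=\E[s|y]$ and $m_i^*=\E[\theta_i|y,s]$. Multiplying the prior by a factor that favors the true label in the ratio $3:1$ changes the posterior mean of the label from $\bar s$ to $(2\bar s+s)/(2+s\bar s)$. By (\ref{affine}),
$$m_i^*-m_i=\gamma_i(s-\bar s),\qquad m_i^*-m_i'=\frac{\gamma_i(s-\bar s)}{2+s\bar s}.$$
In particular $m_i'$ lies between $m_i$ and $m_i^*$. The $i$th summand in (\ref{bayesgap}) is affine in $\theta_i$, so its conditional expectation given $(y,s)$ is
$$\int_{m_i}^{m_i'}\varphi''(x)(m_i^*-x)\,dx\geq\frac{\gamma_i^2}4(1-s\bar s)^2\Big(1-\frac1{(2+s\bar s)^2}\Big)\geq\frac{\gamma_i^2}{12}(1-s\bar s)^2(1+s\bar s).$$
Given $y$, the label takes the value $s$ with probability $(1+s\bar s)/2$, and $V=1-\bar s^2$. The block thus contributes at least $w\,\E[GV^2]/12$ to (\ref{bayesgap}).

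This expectation is for a sample of size $n$, while Lemma \ref{lemcode} concerns the expectation $\E'$ for a Poisson sample of mean $n$. The posterior covariance $\Sigma$ of the block dominates $V\gamma\gamma^\top$, so $GV^2\leq GV\leq\|\Sigma\|$. By Lemmas \ref{lemcode} and \ref{lempoisson}, (\ref{smallp}) and the Cauchy--Schwarz inequality,
$$\E[GV^2]\geq\E'[GV^2]-\E'\big[\|\Sigma\|(1-W)_+\big]\geq q^{-7}\sqrt N-q^{-8}\sqrt N\geq\tfrac12q^{-7}\sqrt N .$$
Hence (\ref{bayesgap}) is at least
\begin{equation}\label{final}
\frac{b\sqrt N}{384\,q^7n}=\frac{\sqrt{bD}}{384\,n}\cdot q^{-7}\Big(\frac D{bN}\Big)^{-1/2}.
\end{equation}
We have $bD\geq2^{-d-1}nr\log M$ and $\log q=h\log h$. By the maximality of $h$,
$$\log\frac D{bN}\leq(h+1)(h+19)\log(h+1)-h^2\log h\leq Ch\log h$$
for an absolute constant $C$. Finally, $h^2\log h\leq\log(D/b)\leq\log(2T)$, so $h\log h$ is at most a constant multiple of $\sqrt{\log T\log\log T}$. Inserting these bounds in (\ref{final}) proves (iii).
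\end{pf}

\begin{remark}
{\rm The hypercube of Step 1 is that of Assouad's lemma, and it is a smooth version of the one in \citet{lec06}. There, each candidate is a single vertex. Here, each candidate is attached to a large coset of vertices and uses the data to locate $f$ in it. The choice of the code was suggested by secret sharing. If the threshold scheme of \citet{sha79} is iterated along a tree, in the manner of \citet{bl88}, then the secret can be recovered exactly when a recursive majority of the shares is known. For large arity this event has a threshold almost as sharp as that of a simple majority, although few shares are pivotal on average. Lemmas \ref{lemcov} and \ref{lemamplify} provide the corresponding facts for noisy observations.}
\end{remark}

\begin{pf}[Proof of Corollary \ref{corholder}]
Apply Theorem \ref{theolower} with $M=2$ and $r=cn^{-2\beta/(2\beta+d)}$, where $0<c\leq1$. Then $\sqrt r\,(nr)^{\beta/d}=c^{1/2+\beta/d}$, so $\cC$ lies in the H\"older ball if $c$ is small enough. Moreover $r\to0$, $T\to\infty$ and $\omega(T)=n^{o(1)}$.
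\end{pf}

\begin{pf}[Proof of Corollary \ref{coreps}]
Let $\bar\omega=\omega(\epsilon^{-2})$, and choose $r$ so that $T=(2\epsilon\bar\omega)^{-2}$. For small $\epsilon$ we have $T_0\leq T\leq\epsilon^{-2}$, and hence $r\leq r_0$ and $\omega(T)\leq\bar\omega$. By Theorem \ref{theolower}, the quantity to be bounded is at least
$$\frac{\log M}n\Big(\frac{\sqrt T}{\bar\omega}-\epsilon T\Big)=\frac{\log M}{4\bar\omega^2\epsilon n}.$$
\end{pf}

\section{Upper bounds}\label{secupper}

We rely on two known results about fixed densities $f_1,f_2,\ldots$ and $l$ observations from $f$. For the KL loss, the progressive mixture $\tilde f$ with prior weights $p_j$ satisfies
\begin{equation}\label{yang}
\E_f[K(f|\tilde f)]\leq\min_j\Big[K(f|f_j)+\frac{\log(1/p_j)}{l+1}\Big]
\end{equation}
\citep{yang00,cat04}. It is the average of the Bayes predictive densities after $0,1,\ldots,l$ observations. For the squared $L_2$ loss, if $f,f_1,\ldots,f_M\in\cF(A)$, then the mirror averaging aggregate of \citet{jrt08} satisfies
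\begin{equation}\label{mirror}
\E_f\|f-\tilde f\|_2^2\leq\min_j\|f-f_j\|_2^2+C_A\frac{\log M}{l+1},
\end{equation}
where $C_A$ depends only on $A$. The upper bound in Theorem \ref{theomain} is the usual splitting argument applied to these inequalities. It requires regularity of the best procedure only.

\begin{theo}\label{theosplit}
Let $\cL$ be the KL or the squared $L_2$ loss, $r\leq1$ and $T\geq4$. For any $M$ procedures there is an aggregate $\tilde f_n$ such that
$$\E_f[\cL(f,\tilde f_n)]\leq R_{j,n}(f)+C\sqrt{\frac{r\log M}n}$$
whenever $f\in\cF(A)$, the $j$th procedure is regular at $f$, and $R_{j,n}(f)\leq r$. One can take $C=3$ for the KL loss and $C=2+C_A$ for the squared $L_2$ loss.
\end{theo}

\begin{pf}
Let $l=\lfloor n/\sqrt T\rfloor\leq n/2$. We aggregate $\hat f_{1,n-l},\ldots,\hat f_{M,n-l}$ on the last $l$ observations, with uniform weights. Regularity gives
$$R_{j,n-l}(f)\leq\frac n{n-l}R_{j,n}(f)\leq R_{j,n}(f)+\frac{2rl}n .$$
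Both $rl/n$ and $\log M/(l+1)$ are at most $\sqrt{r\log M/n}$. It remains to apply (\ref{yang}) or (\ref{mirror}) conditionally on the first $n-l$ observations.
\end{pf}

This choice of $l$ depends on $r$. For the KL loss, a single aggregate works at all risk levels, at a cost that is negligible compared with $\omega(T)$. It uses successive splits, and protects the current aggregate by giving it a prior weight close to one. Protecting one expert in this way is a familiar idea in on-line learning \citep[see][]{ekmw08}.

\begin{theo}\label{theoadaptive}
Let $\cL$ be the KL loss and $n\geq2$. For any $M$ procedures there is an aggregate $\tilde f_n$ with the following property. If the $j$th procedure is regular at $f$ and $R=R_{j,n}(f)\leq1$, then
$$\E_f[K(f|\tilde f_n)]\leq R+14\sqrt{\frac{R\log(M+nR)}n}+24\,\frac{\log(M+nR)}n .$$
\end{theo}

\begin{pf}
Let $t_*=\lfloor\log_2n\rfloor$ and $k_t=n-\lfloor n2^{-t}\rfloor$, so that $k_{t_*+1}=n$ and $k_{t+1}-k_t+1\geq n2^{-t-1}$. For $t=1,\ldots,t_*$, let $\tilde f^{(t)}$ be the progressive mixture computed from $X_{k_t+1},\ldots,X_{k_{t+1}}$ with the following prior. Each $\hat f_{j,k_t}$ has weight $4^{1-t}/M$ and, if $t\geq2$, the previous aggregate $\tilde f^{(t-1)}$ has weight $1-4^{1-t}$. All these candidates depend only on the first $k_t$ observations. We set $\tilde f_n=\tilde f^{(t_*)}$.

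By (\ref{yang}) and the inequality $-\log(1-x)\leq2x$ for $0\leq x\leq1/4$, the risk of $\tilde f^{(t)}$ exceeds that of $\tilde f^{(t-1)}$ by at most $16\cdot2^{-t}/n$. These amounts sum to at most $8/n$. Regularity gives $R_{j,k_t}(f)\leq(1+2^{1-t})R$. Applying (\ref{yang}) once more, at stage $t$, we get
$$\E_f[K(f|\tilde f_n)]\leq R+2^{1-t}R+\frac{2^{t+1}\log(4^{t-1}M)}n+\frac8n,\qquad1\leq t\leq t_* .$$
Let $x=\log(M+nR)$, and take the smallest $t\geq1$ such that $4^t\geq nR/x$. This is allowed because $nR/x\leq n\leq4^{t_*}$. We have $4^{t-1}\leq\max(1,nR/x)\leq2(M+nR)$, so $\log(4^{t-1}M)\leq3x$. The remainder is therefore at most
$$2\sqrt{\frac{Rx}n}+12\Big(\sqrt{\frac{Rx}n}+\frac xn\Big)+\frac8n,$$
and $8\leq12x$ since $x\geq\log2$.
\end{pf}

\end{document}
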